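\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\m}{\mathbf m}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Speedup of Glauber Dynamics With Parallel Updates\\ at All Degrees and All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Glauber dynamics is commonly parallelized by resampling a whole independent set of vertices in each time slot. The known general comparisons with single-site dynamics lose a factor polynomial in the maximum degree or in the number of vertices, even on bipartite graphs. We prove that, for every Markov random field with a bounded number of spin values on a graph of bounded chromatic number, the loss in warm-start mixing time is polylogarithmic in the number of vertices, the single-site mixing time and the inverse accuracy. Nothing is assumed about the degrees or the interactions. In particular, the result covers alternating Gibbs sampling of every restricted Boltzmann machine. For the hard-core model with arbitrary heterogeneous fugacities, we compare the spectral gap of color-class updates with the single-site gap up to one logarithm, which is optimal. We also show that the general comparison must lose a power of the chromatic number.
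\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n\ge2$ vertices and maximum degree $\Delta$. We write $\N_v$ for the neighborhood of $v$, and $v\sim w$ if $w\in\N_v$. A \emph{Markov random field} on $G$ with $Q\ge2$ spin values is a distribution
\begin{equation}\label{eq:mrf}
\pi(\sigma)\ \propto\prod_{U\text{ a clique of }G}\psi_U(\sigma_U),\qquad \sigma\in\{1,\dots,Q\}^V,
\end{equation}
with arbitrary factors $\psi_U\ge0$. One example is the \emph{hard-core model}, which gives an independent set $\sigma$ the weight $\prod_{v\in\sigma}\lambda_v$. Another is the \emph{restricted Boltzmann machine}, an Ising model with arbitrary couplings and fields on a bipartite graph.

\emph{Glauber dynamics} samples from $\pi$ by resampling one vertex at a time. The spins of an independent set are conditionally independent given the other spins, so they can also be resampled simultaneously. This is how CSMA scheduling operates in slotted wireless networks \cite{JLNSW}, and how Gibbs samplers are run on parallel hardware \cite{GLGG}. Leconte, Ni and Srikant \cite{LNS} asked how fast the resulting chain mixes. If each vertex is updated with probability $q$ per slot, the ideal answer is a \emph{linear speedup}: $1/q$ slots should achieve as much as $n$ single-site updates.

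Most existing bounds require weak dependence. Path coupling is used in \cite{LNS,JLNSW}, and Dobrushin's condition in \cite{FSY}. Spectral independence and a lower bound on the marginals are used in \cite{BCC}, and Guo and Pan \cite{GP} recently removed the dependence on $\Delta$ under such hypotheses for pairwise systems. Monotone systems can be treated by censoring \cite{PW}.

Without such hypotheses, the closest results are the following. Guo, Kara and Zhang \cite{GKZ} compare the relaxation times on bipartite graphs with a loss of $n$ relative to linear speedup, and give an example where this loss occurs. Blanca and Rafid \cite{BR} lose a factor $\Delta^2$ for any scan order; see also the detectability lemma \cite{AAV}. On a dense graph, these bounds leave open the possibility that updating half of the vertices is no more useful than updating one, even when the single-site chain mixes rapidly.

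We rule this out. Our two main results are as follows.
\begin{itemize}
\item[(1)] For every Markov random field, every distribution of update sets and every bounded observable, the loss is $O(Q\chi\log^3(nQ/\epsilon))$, up to an additive error $\epsilon$ (Theorem~\ref{thm:main}). Here $\chi$ is the fractional chromatic number of $G$. For instance, if $G$ is bipartite and $nT$ single-site updates mix from a warm start to accuracy $\delta$, with $T\ge1$, then $O(QT\log^4(nQT/\delta))$ alternating sweeps mix to accuracy $2\delta$.
\item[(2)] For the hard-core model with any fugacities and updates by $k$ color classes, the loss in the spectral gap is $O(k\log(n/\gamma))$, where $\gamma$ is the single-site gap (Theorem~\ref{thm:hc}). The logarithm is optimal. It accounts for the example of \cite{GKZ}, in which $\gamma$ is exponentially small.
\end{itemize}

Both proofs use discrete Bochner identities, in the spirit of Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. These have recently been applied to the hard-core model in \cite{GJM} and, through a two-spin estimate, to spin glasses in \cite{Wang}. In those works the aim is positive curvature, which needs weak interactions. We instead bound how negative the curvature can be for arbitrary interactions. The central fact is that, in every restricted Boltzmann machine, the matrix of effective couplings has polylogarithmic norm at a typical equilibrium configuration.

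Section~\ref{sec:model} defines the two dynamics and Section~\ref{sec:prelim} the measures of convergence. Sections~\ref{sec:general} and~\ref{sec:hc} prove (1) and (2), and Section~\ref{sec:concl} concludes. Two lemmas are proved in the Appendix. Throughout, $C$ denotes a universal positive constant that may change from line to line, and sums over pairs of vertices are over ordered pairs.

\section{Single-Site and Parallel Glauber Dynamics}\label{sec:model}

Let $\Omega$ be the support of $\pi$. Inner products and norms are those of $L^2(\pi)$. For $A\subseteq V$, let $E_A$ be conditional expectation given the spins outside $A$, and put
\[
D_A(f)=\|f-E_Af\|^2,\qquad L_v=I-E_v .
\]
Each $L_v$ is an orthogonal projection, and $L_v,L_w$ commute if $v\not\sim w$. Also $D_A\le D_B$ if $A\subseteq B$.

We run the single-site dynamics in continuous time, resampling every vertex at rate one. A unit of time thus contains $n$ updates on average. The transition operator is $e^{-tH}$ and the Dirichlet form is $D$, where
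\[
H=\sum_vL_v,\qquad D(f)=\ip f{Hf}=\sum_v\|L_vf\|^2 .
\]
The parallel dynamics is specified by a probability distribution $(q_\m)$ on the independent sets of $G$.

\medskip
\noindent\hrulefill\\
\textbf{Parallel Glauber Dynamics (One Time Slot)}
\begin{enumerate}
\item Draw an \emph{update set} $\m$ from $(q_\m)$, independently of the past.
\item Independently for each $v\in\m$, draw a new spin from its conditional law under $\pi$ given the current spins on $\N_v$. Leave all other spins as they are.
\end{enumerate}
\noindent\hrulefill
\medskip

Its transition operator and Dirichlet form are
\[
P=\sum_\m q_\m E_\m,\qquad D_P(f)=\ip f{(I-P)f}=\sum_\m q_\m D_\m(f).
\]
Let $q_v=\Pr(v\in\m)$, which we assume positive, and $q_{vw}=\Pr(v,w\in\m)$. Our bounds involve
\[
q=\min_vq_v,\qquad r=q\max_{v\ne w}\frac{q_{vw}}{q_vq_w}\ \le 1 .
\]
The Efron--Stein inequality $D_\m(f)\le\sum_{v\in\m}\|L_vf\|^2$ gives
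\begin{equation}\label{eq:easy}
D_P(f)\le \big(\max_vq_v\big)D(f).
\end{equation}
So the speedup is at most linear, and we are looking for a converse to (\ref{eq:easy}).

The \emph{fractional chromatic number} $\chi$ is the least number such that some random independent set contains each vertex with probability exactly $1/\chi$. It is at most the chromatic number, and at most $1/q$.

\section{Mixing Times and Spectral Gaps}\label{sec:prelim}

\begin{definition}
The \emph{spectral gaps} of the two chains are $\gamma=\inf D(f)/\Var f$ and $\gamma_P=\inf D_P(f)/\Var f$, over nonconstant $f$ on $\Omega$.
\end{definition}

Testing a function of one spin shows that $\gamma\le1$ whenever $|\Omega|>1$.

\begin{definition}
The \emph{warm-start mixing time} of the single-site dynamics is
\[
T(\delta)=\inf\big\{t\ge0:\ \Var(e^{-tH}f)\le\delta^2\text{ whenever }\|f\|_\infty\le1\big\}.
\]
The time $T_P(\delta)$ is defined in the same way with $P^t$ and integer $t$.
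\end{definition}

By the Cauchy--Schwarz inequality, a chain whose initial law is at most $\beta\pi$ is within variation distance $\sqrt\beta\,\delta/2$ of $\pi$ at this time. Moreover, $T(\delta)$ is at most $\gamma^{-1}\log(1/\delta)$, and at most the worst-case mixing time $T_{mix}(\delta/2)$. Any known bound of either kind can therefore be used as input to our results.

In view of (\ref{eq:easy}) one might try to bound $D$ by a multiple of $D_P$. This fails even for independent spins, since $H$ can have eigenvalues as large as $n$. We therefore truncate the large eigenvalues.

\begin{definition}
The \emph{truncated Dirichlet form} is
\begin{equation}\label{eq:phi}
\Phi(f)=\ip f{H(I+H)^{-1}f}=\min_u\big\{\|f-u\|^2+D(u)\big\}.
\end{equation}
\end{definition}

The minimizer is $u=(I+H)^{-1}f=\int_0^\infty e^{-t}e^{-tH}f\,dt$. It satisfies
\begin{equation}\label{eq:u}
\|u\|_\infty\le\|f\|_\infty,\qquad \Phi(f)=\ip f{Hu}=\|Hu\|^2+D(u).
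\end{equation}
Truncation preserves the slow modes. By the spectral theorem and the inequality $(1-e^{-2tx})(1+x)\le(1+2t)x$ for $t,x\ge0$,
\begin{equation}\label{eq:slow}
\frac\gamma2\Var f\le\Phi(f),\qquad \Var f-\Var(e^{-tH}f)\le(1+2t)\Phi(f).
\end{equation}

\section{Speedup of Parallel Updates for Markov Random Fields}\label{sec:general}

We first reduce the comparison to a lower bound on the interaction between neighboring updates.

\begin{lemma}\label{lem:dual}
Suppose that $K,\epsilon\ge0$ and that, for all $u$,
\begin{equation}\label{eq:curv}
\sum_{v\sim w}\ip{L_vu}{L_wu}\ge-KD(u)-\epsilon\|u\|_\infty^2 .
\end{equation}
Then $\Phi(f)\le\frac{1+rK}{q}D_P(f)+\epsilon\|f\|_\infty^2$ for all $f$.
\end{lemma}

\begin{proof}
Retain each $v\in\m$ independently with probability $q/q_v$. This can only decrease $D_P$. So we may assume that $\Pr(v\in\m)=q$, and that $\Pr(v,w\in\m)\le qr$ for $v\ne w$.

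Let $\|f\|_\infty=1$, $\Phi=\Phi(f)>0$ and $u=(I+H)^{-1}f$. For distinct nonadjacent $v,w$ we have $\ip{L_vu}{L_wu}=\|L_vL_wu\|^2\ge0$. Expanding $\|Hu\|^2$ and using (\ref{eq:curv}), the sum of these terms is at most $\|Hu\|^2+KD(u)+\epsilon$. Put $H_\m=\sum_{v\in\m}L_v$. Since $\m$ contains no adjacent pair,
\[
\E_\m\|H_\m u\|^2\le qD(u)+qr\big(\|Hu\|^2+KD(u)+\epsilon\big)\le q(1+rK)(\Phi+\epsilon).
\]
On the other hand $E_\m H_\m=0$, so (\ref{eq:u}) gives
\[
q\Phi=\E_\m\ip{f-E_\m f}{H_\m u}\le D_P(f)^{1/2}\big(\E_\m\|H_\m u\|^2\big)^{1/2}.
\]
Hence $\frac{1+rK}qD_P(f)\ge\Phi^2/(\Phi+\epsilon)\ge\Phi-\epsilon$.
\end{proof}

By the Cauchy--Schwarz inequality, (\ref{eq:curv}) always holds with $K=\Delta$ and $\epsilon=0$. The next lemma, proved in Appendix~\ref{app:rbm}, removes the degree.

\begin{lemma}\label{lem:rbm}
Let $A,B$ be disjoint sets with $|A\cup B|\le n$, where $n\ge 2$. Consider the distribution
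\[
\mu(\sigma)\propto\exp\Big(\sum_{v\in A,\,w\in B}J_{vw}\sigma_v\sigma_w+\sum_vb_v\sigma_v\Big),\qquad\sigma\in\{-1,1\}^{A\cup B},
\]
with arbitrary real $J_{vw}$ and $b_v$, and define $L_v$, $D$ and the inner product using $\mu$. Let $F\subseteq A\times B$ contain every pair with $J_{vw}\ne0$. Then, for all $u$ and $0<\epsilon\le1/2$,
\[
\sum_{(v,w)\in F}\ip{L_vu}{L_wu}\ge-C\log^3(n/\epsilon)\,D(u)-\epsilon\|u\|_\infty^2 .
\]
\end{lemma}

These two lemmas yield our main theorem.

\begin{theorem}\label{thm:main}
For every Markov random field (\ref{eq:mrf}), every distribution of update sets, every $f$ and every $0<\epsilon\le1/2$,
\begin{equation}\label{eq:main}
\Phi(f)\le\frac{\kappa(\epsilon)}q\,D_P(f)+\epsilon\|f\|_\infty^2,\qquad
\kappa(\epsilon)=CQ\Big(1+r\chi\log^3\frac{nQ}\epsilon\Big).
\end{equation}
Consequently, if $0<\delta\le1/2$ and $\tau=1+2T(\delta)$ is finite, then
\begin{equation}\label{eq:warm}
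T_P(2\delta)\le\Big\lceil\frac{2\,\kappa(\delta^2/\tau)}q\;\tau\log\frac1\delta\Big\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Extend $f$ by zero outside $\Omega$. Each $D_A(u)$ is jointly continuous in $\pi$ and $u$, and the minimum in (\ref{eq:phi}) may be restricted to $\|u\|_\infty\le\|f\|_\infty$. So $\Phi(f)$ and $D_P(f)$ are continuous in $\pi$. To prove (\ref{eq:main}) we may therefore add spin values of weight zero, and then assume that all factors are positive.

\emph{Two spin values.} Let $A_0,B_0$ be independent copies of a random independent set containing each vertex with probability $1/\chi$. Put $A=A_0\setminus B_0$ and $B=B_0\setminus A_0$. A clique meets each of $A,B$ at most once. Hence, given the spins outside $A\cup B$, the law of the remaining spins has the form in Lemma~\ref{lem:rbm}, with $J_{vw}=0$ for $v\not\sim w$.

Apply that lemma with error $\epsilon/\chi^2$ and with $F$ the adjacent pairs in $A\times B$. Then average over the outside spins and over $A_0,B_0$. An adjacent pair lies in $A\times B$ exactly when it lies in $A_0\times B_0$, which has probability $\chi^{-2}$. A vertex lies in $A\cup B$ with probability at most $2/\chi$. Since $\chi\le n$, we obtain (\ref{eq:curv}) with $K=C\chi\log^3(n/\epsilon)$, and Lemma~\ref{lem:dual} gives (\ref{eq:main}).

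\emph{More spin values.} Enlarge the spin set to a group $\mathbb Z_2^d$ with $Q'=2^d-1<2Q$ nonzero elements. A \emph{move} $x=(v,g)$, with $g\ne0$, adds $g$ to the spin at $v$. Let $I-L_x$ be conditional expectation given the unordered pair $\{\sigma,x\sigma\}$. Call two distinct moves adjacent if their vertices are equal or adjacent. The projections of nonadjacent moves commute. For any positive law $\nu$ on the spins,
\[
\Var_\nu u=\sum_{\{s,t\}}\nu_s\nu_t(u_s-u_t)^2\le\sum_{\{s,t\}}\frac{\nu_s\nu_t}{\nu_s+\nu_t}(u_s-u_t)^2 .
\]
Thus $D(u)\le\sum_x\|L_xu\|^2$, and replacing $H$ by the Markov generator $\sum_xL_x$ can only increase $\Phi$.

Turn a random independent set of vertices into one of moves by attaching an independent uniform $g\neq0$ to each vertex. The parameters $q,r,\chi,n$ become $q/Q'$, $r/Q'$, $\chi Q'$, $nQ'$. The proof of Lemma~\ref{lem:dual} applies with the original $D_P$, because $E_\m L_{(v,g)}=0$ for $v\in\m$.

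Two disjoint independent sets $A,B$ of moves contain at most two moves at any vertex, and these are linearly independent. So each orbit of the group they generate is a cube indexed by $A\cup B$. The moves affecting a given clique are pairwise adjacent. Hence $\pi$ conditioned on an orbit again has the form in Lemma~\ref{lem:rbm}. The previous argument now gives (\ref{eq:main}).

\emph{Mixing time.} Let $\alpha=q/(\tau\kappa(\delta^2/\tau))\le1$. For $\|g\|_\infty\le1$, (\ref{eq:slow}) and (\ref{eq:main}) give $\Var g\le\alpha^{-1}D_P(g)+2\delta^2$. Since $0\preceq P\preceq I$,
\[
\Var g-\Var(Pg)\ge D_P(g)\ge\alpha(\Var g-2\delta^2).
\]
Iterating, $\Var(P^tf)\le2\delta^2+e^{-\alpha t}$ whenever $\|f\|_\infty\le1$. This proves (\ref{eq:warm}).
\end{proof}

\subsection{Consequences for Parallel Glauber Dynamics}

The first corollary covers all restricted and deep Boltzmann machines.

\begin{corollary}\label{cor:bip}
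Let $G$ be bipartite with sides $A,B$, and let $\delta,\tau$ be as in Theorem~\ref{thm:main}. Then the chain $\frac12(E_A+E_B)$ and the alternating scan $E_AE_B$ both have warm-start mixing time, at accuracy $2\delta$, at most
\[
CQ\,\tau\log^3(nQ\tau/\delta)\log(1/\delta).
\]
\end{corollary}

\begin{proof}
For $P=\frac12(E_A+E_B)$, use (\ref{eq:warm}) with $q=1/2$, $r\le1$ and $\chi\le2$. For the scan, note that $D_A(g)\le2D_A(E_Bg)+2D_B(g)$. Hence
\[
\Var g-\Var(E_AE_Bg)=D_B(g)+D_A(E_Bg)\ge\tfrac23D_P(g),
\]
and the same iteration applies.
\end{proof}

The comparison also holds for each observable separately, which is useful when neither chain mixes globally. In the next statement, the two inner products are stationary autocorrelations of $f$, at a geometric time of mean $t'$ and at an exponential time of mean $t$.

\begin{corollary}
Let $\|f\|_\infty\le1$, $t\ge2$ and $t'=t\kappa(t^{-2})/q$. Then
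\[
\ip f{(I+t'(I-P))^{-1}f}\le\ip f{(I+tH)^{-1}f}+2/t .
\]
\end{corollary}

\begin{proof}
The function $g=(I+t'(I-P))^{-1}f$ has $\|g\|_\infty\le1$. By (\ref{eq:main}),
\[
\ip fg=2\ip fg-\|g\|^2-t'D_P(g)\le2\ip fg-\|g\|^2-t\Phi(g)+1/t .
\]
The maximum of the right side over all $g$ is $\ip f{(I+H)(I+(1+t)H)^{-1}f}+1/t$. Finally, $\frac{1+x}{1+(1+t)x}\le\frac1{1+tx}+\frac1t$ for $x\ge0$.
\end{proof}

When the update set is produced by random contention, $r$ is small and no logarithm is lost.

\begin{corollary}
Let every vertex send a request independently with probability $1/(\Delta+1)$, and let $\m$ consist of the requesting vertices with no requesting neighbor. Then, for every Markov random field,
\[
\frac{\gamma}{C(\Delta+1)}\le\gamma_P\le\frac\gamma{\Delta+1}.
\]
\end{corollary}

\begin{proof}
Here $\frac1{e(\Delta+1)}\le q_v\le\frac1{\Delta+1}$ and $q_{vw}\le(\Delta+1)^{-2}$, so $r\Delta\le e^2$. Apply Lemma~\ref{lem:dual} with $K=\Delta$ and $\epsilon=0$, together with (\ref{eq:slow}) and (\ref{eq:easy}).
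\end{proof}

For general update sets, a power of $\chi$ in (\ref{eq:main}) cannot be avoided.

\begin{example}\label{ex:ladder}
Let $N\ge2$. Join an independent set $A$, with spins $x_1,\dots,x_N\in\{\pm1\}$, completely to a clique of binary spins. The clique is divided into groups of size $N^3$, indexed by $(i,s)$ with $0\le i\le N$ and $s=\pm1$. Let $z$ be the set of groups having an odd number of plus spins. A configuration has weight $1$ if $z=\{(0,s)\}$ for some $s$. It has weight $N^{-2}$ if $z=\{(i,s)\}$ or $z=\{(i-1,s),(i,sx_i)\}$ for some $s$ and $i\ge1$. All other weights are zero. This is a Markov random field, and both $n$ and $\chi$ are of order $N^4$.

Given $x$, the allowed values of $z$ form two separate paths with $2N$ edges each, starting at $\{(0,\pm1)\}$. Let $f=\pm1$ be the starting sign of the current path. Let $P$ update either $A$ or a single clique vertex, each with probability $q=1/\chi$. Clique updates preserve $f$, and so does an update of $A$ when $z=\{(0,s)\}$. Hence $D_P(f)\le2q/N$, while $\Var f=1$.

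We claim that $\Phi(f)\ge1/C$. Since $H$ preserves the space of functions of $(x,z)$, it suffices to show that $\Var g\le CD(g)$ on this space. Write $\bar g(x,s)=g(x,\{(0,s)\})$, and let $x^j$ be $x$ with $x_j$ flipped. Given $x$, each path edge has conductance at least $N^3N^{-2}/C$. Cauchy--Schwarz along the paths, and the flips of $x$ at $z=\{(0,s)\}$, give respectively
\[
\E_x\max_z\big(g(x,z)-\bar g(x,f(x,z))\big)^2\le CD(g),\qquad
\sum_{j,s}\E_x\big(\bar g(x^j,s)-\bar g(x,s)\big)^2\le CD(g).
\]
At $z=\{(i,s)\}$, flipping $x_j$ with $j\le i$ changes $f$. Together with the first bound, these flips give
\[
N^{-2}\sum_{1\le j\le i\le N}\E_x\big(\bar g(x^j,-1)-\bar g(x,1)\big)^2\le CD(g).
\]
The triangle inequality yields $\E_x(\bar g(x,-1)-\bar g(x,1))^2\le CD(g)$, and Efron--Stein yields $\Var\bar g(\cdot,1)\le CD(g)$. The claim follows. Thus, for a small fixed $\epsilon$, any $\kappa$ valid in (\ref{eq:main}) is at least $\chi^{1/4}/C$.
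\end{example}

\section{Spectral Gap of Parallel Updates With Heterogeneous Fugacities}\label{sec:hc}

The error term in Theorem~\ref{thm:main} hides sets of very small probability, which may determine the spectral gap. For the hard-core model we can control these sets too, and reduce the loss to one logarithm.

Let $\lambda_v>0$ be arbitrary, and put $p_v=\lambda_v/(1+\lambda_v)$ and $\bar p_v=1-p_v$. A vertex $v$ is \emph{unblocked} in $\sigma$ if $\N_v\cap\sigma=\emptyset$, and \emph{free} if in addition $v\notin\sigma$. For free $v$, write $\nabla_vg(\sigma)=g(\sigma+v)-g(\sigma)$. Detailed balance reads $\pi(\sigma)p_v=\pi(\sigma+v)\bar p_v$, and
\begin{equation}\label{eq:hcD}
D(g)=\E\sum_{v\text{ free}}p_v(\nabla_vg(\sigma))^2=\E\sum_{v\in\sigma}\bar p_v(\nabla_vg(\sigma-v))^2 .
\end{equation}

\begin{theorem}\label{thm:hc}
Consider the hard-core model with arbitrary fugacities, and let $A_1,\dots,A_k$ be independent sets covering $V$. For all $f$ and $0<\epsilon\le1/2$,
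\begin{equation}\label{eq:hc}
\Phi(f)\le Ck\log(n/\epsilon)\sum_{j=1}^kD_{A_j}(f)+\epsilon\Var f .
\end{equation}
If the update set is a uniformly random class of a proper $k$-coloring, then
\begin{equation}\label{eq:hcgap}
\frac1{Ck\log(n/\gamma)}\cdot\frac\gamma k\ \le\ \gamma_P\ \le\ \frac\gamma k .
\end{equation}
For an arbitrary distribution of update sets, $\gamma_P\ge q^2\gamma/(C\log^2n\,\log(n/\gamma))$.
\end{theorem}

The curvature at $\sigma$ is governed by
\[
W(\sigma)=\max_{v\text{ free}}\ \sum_{w\in\N_v\text{ free}}p_w ,
\]
where an empty maximum is zero. The following lemma, proved in Appendix~\ref{app:cut}, lets us cut off the configurations where $W$ is large.

\begin{lemma}\label{lem:cut}
Let $A_1,\dots,A_k$ partition $V$ into nonempty independent sets. Let $\ell\ge1$ and $\theta=1/(32k\ell)$. There are functions $\zeta,h:\Omega\to[0,1]$ such that:
\begin{itemize}
\item[(a)] $\zeta(\sigma)=0$ whenever $W(\sigma)>8k\ell$;
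\item[(b)] $1-\zeta\le h$, and $\sum_{v\in\sigma}\bar p_v(\zeta(\sigma)-\zeta(\sigma-v))^2\le h(\sigma)/\theta$ for all $\sigma$;
\item[(c)] $\E[hf^2]\le C\sum_jD_{A_j}(f)+Cn^2e^{-\ell}\|f\|^2$ for all $f$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hc}]
Shrinking the sets $A_j$ and discarding empty ones, we may assume that they form a partition, with $k\le n$. We may also assume that $\E f=0$. Let $u=(I+H)^{-1}f$ and $\Phi=\Phi(f)$. For $v$ free in $\sigma$, put $\phi_v(\sigma)=\zeta(\sigma)\nabla_vu(\sigma)$, and define
\[
Y_v(\sigma)=\begin{cases}\bar p_v\,\phi_v(\sigma-v)&\text{if }v\in\sigma,\\-p_v\,\phi_v(\sigma)&\text{if $v$ is free},\\0&\text{otherwise.}\end{cases}
\]
Then $E_vY_v=0$, and without the factor $\zeta$ we would have $Y_v=L_vu$. Therefore
\[
\sum_vY_v=\zeta Hu-\rho,\qquad\rho(\sigma)=\sum_{v\in\sigma}\bar p_v\big(\zeta(\sigma)-\zeta(\sigma-v)\big)\nabla_vu(\sigma-v).
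\]
By (b), Cauchy--Schwarz and (\ref{eq:hcD}),
\begin{equation}\label{eq:rho}
\|\rho\|^2\le D(u)/\theta,\qquad\ip f\rho^2\le\E[hf^2]\,D(u)/\theta .
\end{equation}

Let $\one_{vw}$ indicate that $v$ and $w$ are both free. If $v\sim w$, then $\ip{Y_v}{Y_w}=\E[\one_{vw}p_vp_w\phi_v\phi_w]$. By (a) and $2|\phi_v\phi_w|\le\phi_v^2+\phi_w^2$, these terms sum to at least $-8k\ell D(u)$.

If $v,w$ are distinct and nonadjacent, we sum over the four configurations $\sigma$, $\sigma+v$, $\sigma+w$, $\sigma+v+w$. Detailed balance gives
\[
\ip{Y_v}{Y_w}=\E[\one_{vw}p_vp_w\nabla_w\phi_v\nabla_v\phi_w]\ge-e_{vw},\qquad
e_{vw}=\tfrac14\E\big[\one_{vw}p_vp_w(\nabla_w\phi_v-\nabla_v\phi_w)^2\big].
\]
In the last difference the second derivatives of $u$ cancel, leaving
\[
\nabla_w\zeta(\sigma)\nabla_vu(\sigma+w)-\nabla_v\zeta(\sigma)\nabla_wu(\sigma+v).
\]
By symmetry, the substitution $\sigma'=\sigma+w$, and (b),
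\[
\sum e_{vw}\le\E_{\sigma'}\Big[\sum_{w\in\sigma'}\bar p_w(\nabla_w\zeta(\sigma'-w))^2\sum_{v\text{ free in }\sigma'}p_v(\nabla_vu(\sigma'))^2\Big]\le D(u)/\theta .
\]

Put $Y_{A_j}=\sum_{v\in A_j}Y_v$. We obtain $\sum_j\|Y_{A_j}\|^2$ from $\|\sum_vY_v\|^2$ by removing the pairs in different classes. Hence
\[
\sum_j\|Y_{A_j}\|^2\le\|\zeta Hu-\rho\|^2+(8k\ell+1/\theta)D(u)\le4\Phi/\theta .
\]
Since $E_{A_j}Y_{A_j}=0$, it follows from (\ref{eq:u}), (b) and (\ref{eq:rho}) that
\begin{align*}
\Phi&=\ip f{(1-\zeta)Hu}+\ip f\rho+\sum_j\ip{f-E_{A_j}f}{Y_{A_j}}\\
&\le2\sqrt{\Phi/\theta}\,\Big(\E[hf^2]^{1/2}+\Big(\sum_jD_{A_j}(f)\Big)^{1/2}\Big).
\end{align*}
Thus $\Phi\le Ck\ell\big(\sum_jD_{A_j}(f)+n^2e^{-\ell}\|f\|^2\big)$ by (c). Taking $\ell$ to be a large constant times $\log(n/\epsilon)$ proves (\ref{eq:hc}).

For (\ref{eq:hcgap}), take $\epsilon=\gamma/4$ and use (\ref{eq:slow}) and (\ref{eq:easy}). For arbitrary update sets, fix $f$ and draw $k=\lceil q^{-1}\log(4n)\rceil$ of them independently. They cover $V$ with probability at least $3/4$. They satisfy $\sum_jD_{A_j}(f)\le2kD_P(f)$ with probability at least $1/2$. Apply (\ref{eq:hc}) with $\epsilon=\gamma/4$ to an outcome having both properties.
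\end{proof}

\begin{example}
The logarithm in (\ref{eq:hcgap}) is necessary already for $k=2$. Following \cite{GKZ}, take $K_{N,N}$ with all fugacities equal to $1$. Then $\Omega$ consists of two $N$-cubes glued at $\emptyset$. On each cube, the Fourier expansion bounds $\E(g-g(\emptyset))^2$ by the Dirichlet form times $1+\sum_{S\ne\emptyset}|S|^{-1}\le C2^N/N$. Hence $\gamma\ge N2^{-N}/C$. The function equal to $\pm1$ according to the occupied side, and to $0$ at $\emptyset$, shows that $\gamma_P\le C2^{-N}$. So $\gamma/\gamma_P\ge\log(n/\gamma)/C$. This remains true after adding $2^N$ isolated vertices, which makes $1/\gamma$ polynomial in $n$.
\end{example}

\section{Conclusion}\label{sec:concl}

On graphs of bounded chromatic number, and with a bounded number of spin values, parallel updates achieve a linear speedup up to logarithmic factors, whatever the degrees and the interactions. For general Markov random fields we proved this for warm-start mixing and for autocorrelations. For the hard-core model we proved it for the spectral gap of color-class updates, with the optimal logarithm. We have not proved a degree-free comparison of spectral gaps for all Markov random fields, or such a comparison of worst-case mixing times. The best exponent of $\chi$ in Theorem~\ref{thm:main} lies between $1/4$ and $1$.

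\appendix

\section{Proof of Lemma~\ref{lem:rbm}}\label{app:rbm}

Extend $J$ to a symmetric matrix that vanishes on $A\times A$ and $B\times B$. Let $\sigma^v$ be $\sigma$ with the spin at $v$ flipped. Define the following functions of $\sigma$:
\[
c_v=\frac{\mu(\sigma^v)}{\mu(\sigma)+\mu(\sigma^v)},\quad s_v=1-c_v,\quad\xi_v=2\sigma_vc_v,\quad
a_v=2\sqrt{c_vs_v}=\operatorname{sech}\Big(b_v+\sum_wJ_{vw}\sigma_w\Big).
\]
Let $\partial_vu=\frac12(u|_{\sigma_v=1}-u|_{\sigma_v=-1})$. The function $a_v$ does not depend on $\sigma_v$, and
\[
L_vu=\xi_v\partial_vu,\quad E_v\xi_v^2=2E_vc_v=a_v^2\le4c_v,\quad
\|L_vu\|^2=\E[a_v^2|\partial_vu|^2]=\tfrac12\E\big[c_v|u(\sigma^v)-u(\sigma)|^2\big].
\]
Put
\[
j_{vw}=\min(|J_{vw}|,1),\qquad R_v=\sum_wc_wj_{vw}^2\le n,\qquad M_{vw}=a_va_wJ_{vw}\one\{|J_{vw}|\le1\}.
\]
We will show that $R_v$ is small when $v$ can flip, and that the matrix $M$ of effective couplings typically has small norm. Fix $\Lambda\ge1$ and let $\eta=e^{-\Lambda/8}$. Functions may take values in a Euclidean space, in which case products are inner products. For matrices, $|\cdot|$ is the Hilbert--Schmidt norm. The notation $O(x)$ stands for a quantity of absolute value at most $Cx$.

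\medskip\noindent\textbf{Step 1: Row sums.} We show that
\begin{equation}\label{eq:row}
\E[c_ve^{R_v/8}]\le1,\qquad\text{and hence}\qquad\E[c_v\one\{R_v>\Lambda\}]\le\eta .
\end{equation}
Say $v\in A$. Condition on the spins in $A\setminus\{v\}$, and consider one of the two values of $\sigma_v$. Let $\nu_w$ and $\nu'_w$ be the laws of $\sigma_w$, $w\in B$, given this value and given its opposite. Since $xy/(x+y)\le\frac12\sqrt{xy}$, the contribution of this value to the conditional expectation of $c_ve^{R_v/8}$ is at most
\[
\frac14\prod_{w\in B}\ \sum_{y=\pm1}\sqrt{\nu_w(y)\nu_w'(y)}\,\exp\big(j_{vw}^2\nu_w(-y)/8\big).
\]
It suffices to bound each factor by $1$. Drop the subscripts, and put
\[
b=\sum_y\sqrt{\nu(y)\nu'(y)},\qquad\alpha=\sqrt{\nu(-1)\nu'(1)},\qquad\beta=\sqrt{\nu(1)\nu'(-1)} .
\]
Then $\alpha/\beta=e^{\pm2J}$, so $1-b^2=(\alpha-\beta)^2=(\alpha+\beta)^2\tanh^2J$. Also $\nu(1)\nu(-1)\le\alpha^2+\beta^2$ and $j^2\le2\tanh^2J$. Therefore
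\[
j^2\sum_y\sqrt{\nu(y)\nu'(y)}\,\nu(-y)=j^2\sqrt{\nu(1)\nu(-1)}\,(\alpha+\beta)\le j^2(\alpha+\beta)^2\le2(1-b^2)\le4(1-b).
\]
As $e^x\le1+2x$ on $[0,1]$, the factor is at most $b+(1-b)=1$.

\medskip\noindent\textbf{Step 2: A two-spin identity.} For each $v$, let $\phi_v$ be a function that does not depend on $\sigma_v$. Fix $v\ne w$. Let $\mu'$ be the conditional law of $(\sigma_v,\sigma_w)$ given all other spins, and $\E'$ its expectation. Put $\omega=(\sum1/\mu')^{-1}$, the sum being over the four states, if $|J_{vw}|\le1$. Put $\omega=0$ otherwise. We claim that
\begin{equation}\label{eq:two}
\E'[\xi_v\xi_w\phi_v\phi_w]=16\,\omega\,\partial_w\phi_v\,\partial_v\phi_w-\E'[M_{vw}(a_v\phi_v)(a_w\phi_w)]+O\Big(j_{vw}^2\E'\big[c_vc_w(|\phi_v|^2+|\phi_w|^2)\big]\Big).
\end{equation}
If $|J_{vw}|>1$, only the error term is present, and the claim follows from $|\xi_v\xi_w|=4c_vc_w$. Otherwise write $J=J_{vw}$ and compute
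\[
\frac{\mu'c_vc_w}\omega=c_vc_w+s_vc_w+c_vs_w+s_vs_we^{-4J\sigma_v\sigma_w}=1+z,\qquad z=s_vs_w(e^{-4J\sigma_v\sigma_w}-1).
\]
Here $1+z\ge e^{-4}$, so $z/(1+z)=s_vs_w(-4J\sigma_v\sigma_w+O(J^2))$. Since $\mu'c_vc_w=\omega+\mu'c_vc_wz/(1+z)$,
\[
\mu'\xi_v\xi_w=4\omega\sigma_v\sigma_w-\mu'a_v^2a_w^2J+O(\mu'c_vc_wJ^2).
\]
Multiplying by $\phi_v\phi_w$ and summing over the four states gives (\ref{eq:two}).

By (\ref{eq:row}), the expected error terms in (\ref{eq:two}), summed over all pairs, are at most
\begin{equation}\label{eq:err}
C\sum_v\E[c_vR_v|\phi_v|^2]\le C\Lambda\sum_v\|a_v\phi_v\|^2+Cn^2\eta\max_v\|\phi_v\|_\infty^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: The matrix $M$ is small on slowly varying vectors.} Let $Z=(Z_v)$ be any family of functions with $|Z_v|^2\le na_v^2$. We show that
\begin{equation}\label{eq:hardy}
\E\sum_{v,w}M_{vw}Z_vZ_w\le C\Big(\sum_w\|L_wZ\|^2+\Lambda\|Z\|^2+n^3\eta\Big).
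\end{equation}
Take $\phi_v=E_vZ_v/a_v$, so that $|\phi_v|^2\le n$ and $\|\xi_v\phi_v\|=\|a_v\phi_v\|\le\|Z_v\|$. Put
\[
y_{vw}=\Big(\E'\big[|L_wZ_v|^2+j_{vw}^2a_w^2|Z_v|^2\big]\Big)^{1/2}.
\]
We need the two bounds
\begin{equation}\label{eq:pair}
\omega\,|\partial_w\phi_v|\,|\partial_v\phi_w|\le Cy_{vw}y_{wv},\qquad
\big|\E'\big[M_{vw}\big(Z_vZ_w-(E_vZ_v)(E_wZ_w)\big)\big]\big|\le Cy_{vw}y_{wv}.
\end{equation}
Both are trivial if $|J_{vw}|>1$, so let $j=|J_{vw}|\le1$. Let $\mu^0$ be the product law obtained from $\mu'$ by deleting the coupling $J_{vw}$, and mark the associated quantities with $0$. The ratios of $\mu',c_v,s_v,a_v$ to their counterparts under $\mu^0$ are $e^{O(j)}$, and likewise for $w$. The quantities $a_v^0,a_w^0$ are constant on the four states. In particular,
\[
\omega\le C(a_v^0a_w^0)^2,\qquad\|L^0_wZ_v\|_0+ja_w^0\|Z_v\|_0\le Cy_{vw}.
\]

For the first bound, write $\phi_v=\sum_{\sigma_v}(s_v/a_v)Z_v$. Flipping $w$ multiplies $s_v/a_v$ by $1+O(j)$. Hence, at either value of $\sigma_w$,
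\[
a_v^0|\partial_w\phi_v|\le CE_v^0|\partial_wZ_v|+CjE_v^0|Z_v| .
\]
Choose a value of $\sigma_w$ whose $\mu^0$-probability is at least $1/2$, and multiply by $a_w^0$. This gives $a_v^0a_w^0|\partial_w\phi_v|\le Cy_{vw}$. The same holds with $v,w$ exchanged, which proves the first bound.

For the second bound, replace $\mu'$ by $\mu^0$ in $\E'$, $a_v$, $a_w$, $E_v$ and $E_w$. This changes the expression by at most $Cj^2a_v^0a_w^0\|Z_v\|_0\|Z_w\|_0\le Cy_{vw}y_{wv}$. Since $E_v^0$ and $E_w^0$ commute, the new expression has absolute value
\[
ja_v^0a_w^0\,\big|\ip{Z_v}{L_v^0Z_w}_0+\ip{L_w^0Z_v}{E_v^0Z_w}_0\big|\le Cy_{vw}y_{wv}.
\]
This proves (\ref{eq:pair}).

Now expand $0\le\|\sum_v\xi_v\phi_v\|^2$, and use (\ref{eq:two}), (\ref{eq:err}) and (\ref{eq:pair}). We get
\[
\E\sum_{v,w}M_{vw}Z_vZ_w\le C\Lambda\|Z\|^2+Cn^3\eta+C\sum_{v\ne w}\E y_{vw}^2 .
\]
The last sum is at most $\sum_w\|L_wZ\|^2+4\sum_v\E[R_v|Z_v|^2]$. By (\ref{eq:row}) and $|Z_v|^2\le4nc_v$, we have $\sum_v\E[R_v|Z_v|^2]\le\Lambda\|Z\|^2+4n^3\eta$. This proves (\ref{eq:hardy}).

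\medskip\noindent\textbf{Step 4: A trace inequality.} In this step $M$ is any real symmetric matrix, and $M_+$ is its positive part. Let $X$ be diagonal with entries in $[0,1]$, and put $S=I-X$ and $N=SMS$. For every integer $p\ge2$,
\begin{equation}\label{eq:trace}
|M_+^p-N_+^p|^2\le8p^2\tr(X^2M^{2p}).
\end{equation}
We use the Lieb--Thirring inequality \cite{LT}, which states that $\tr(SYS)^i\le\tr(S^iY^iS^i)$ for positive semidefinite $S,Y$ and integers $i\ge1$. Since $N\preceq SM_+S$, it gives
\[
\tr N_+^{2p}\le\tr(SM_+S)^{2p}\le\tr(S^{4p}M_+^{2p}).
\]
Let $e_i$ be an orthonormal eigenbasis of $M$, with eigenvalues $t_i$. Convexity of $t\mapsto t_+^p$ gives $N_+^p\succeq(t_i)_+^pI+p(t_i)_+^{p-1}(N-t_iI)$. Evaluate this at $e_i$, multiply by $(t_i)_+^p$ and sum. As $N-M=-XM-MX+XMX$,
\[
\tr(M_+^pN_+^p)\ge\tr M_+^{2p}-2p\tr(XM_+^{2p})+p\tr(M_+^{2p-1}XMX).
\]
The last trace is $\sum_{i,l}(t_i)_+^{2p-1}t_l(e_i^{\top}Xe_l)^2$. By Young's inequality it is at least $-\tr(X^2M^{2p})$. Combining these estimates,
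\[
|M_+^p-N_+^p|^2\le\tr\big[(S^{4p}-I+4pX)M_+^{2p}\big]+2p\tr(X^2M^{2p}).
\]
Finally $(1-x)^{4p}-1+4px\le2p(4p-1)x^2$ on $[0,1]$, and (\ref{eq:trace}) follows.

\medskip\noindent\textbf{Step 5: The norm of $M$.} We apply Step 3 to a smooth approximation of the top eigenspace of $M$. For $K\ge1$, let
\[
\Theta=\tr M_+^{2p}+K^{2p},\qquad Z=M_+^p/\sqrt\Theta ,
\]
and let $Z_v$ be the row of $Z$ indexed by $v$. The matrix $M$ is bipartite, so its spectrum is symmetric. Thus $\tr M^{2p}=2\Theta|Z|^2$ and $\Theta\ge\max(1,\|M\|_{op})^{2p}$. In particular,
\begin{equation}\label{eq:diag}
|Z_v|^2\le(M^{2p})_{vv}/\Theta\le(M^2)_{vv}\le na_v^2 .
\end{equation}

The matrix $Z$ depends on $\sigma$ only through the weights $(a_v)$. Let $Z^{(w)}$ be the matrix built in the same way from the weights $\min(a_v(\sigma),a_v(\sigma^w))$. Since $\log\operatorname{sech}$ is $1$-Lipschitz, these weights equal $(1-X_{vv})a_v(\sigma)$ with $0\le X_{vv}\le\min(1,2j_{vw})$. Apply the inequality $\big|x/|x|-y/|y|\big|\le2|x-y|/|x|$ to $x=(M_+^p,K^p)$ and $y=(N_+^p,K^p)$. With (\ref{eq:trace}), it gives
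\[
|Z-Z^{(w)}|^2\le Cp^2\sum_vj_{vw}^2(M^{2p})_{vv}/\Theta .
\]
Both $Z^{(w)}$ and $\mu c_w$ are invariant under flipping $w$, so $\|L_wZ\|^2\le2\E[c_w|Z-Z^{(w)}|^2]$. Summing over $w$, and using (\ref{eq:row}) and (\ref{eq:diag}),
\[
\sum_w\|L_wZ\|^2\le Cp^2\,\E\sum_vR_v(M^{2p})_{vv}/\Theta\le Cp^2(\Lambda\|Z\|^2+n^3\eta).
\]

On the other hand, eigenvalues below $K/2$ contribute at most $n4^{-p}$ to $|Z|^2$. Hence
\[
\sum_{v,w}M_{vw}Z_vZ_w=\tr M_+^{2p+1}/\Theta\ge\tfrac K2\big(|Z|^2-n4^{-p}\big).
\]
So (\ref{eq:hardy}) gives $\frac K2(\|Z\|^2-n4^{-p})\le C_1p^2(\Lambda\|Z\|^2+n^3\eta)$ for a universal $C_1\ge1$. Choose $K=4C_1p^2\Lambda$. Then $\|Z\|^2\le2n4^{-p}+n^3\eta$. Since $|Z|^2\ge1/2$ whenever $\|M\|_{op}>K$,
\begin{equation}\label{eq:norm}
\mu\big(\|M\|_{op}>4C_1p^2\Lambda\big)\le4n4^{-p}+2n^3\eta .
\end{equation}

\medskip\noindent\textbf{Step 6: Summation.} Apply (\ref{eq:two}) with $\phi_v=\partial_vu$. Its first term is now $16\omega(\partial_v\partial_wu)^2\ge0$. Put $g_v=a_v\partial_vu$, so that $\E|g|^2=D(u)$ and $|g^{\top}Mg|\le n^2\|u\|_\infty^2$. Summing over $F$, and using (\ref{eq:err}) and (\ref{eq:norm}),
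\begin{align*}
\sum_{(v,w)\in F}\ip{L_vu}{L_wu}&\ge-\tfrac12\E[g^{\top}Mg]-C\Lambda D(u)-Cn^2\eta\|u\|_\infty^2\\
&\ge-Cp^2\Lambda D(u)-Cn^5(4^{-p}+\eta)\|u\|_\infty^2 .
\end{align*}
Taking $p$ and $\Lambda$ of order $\log(n/\epsilon)$, with large enough constants, proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

\noindent\textbf{The cutoff.} Starting from $\sigma$, delete each occupied vertex $v$ independently at rate $\bar p_v$, and add none. Let $h_t(\sigma)$ be the probability that $W>8k\ell$ at time $t$. Deletions can only increase $W$, so $h_t(\sigma)$ is nondecreasing in $t$ and nonincreasing in $\sigma$. Put
\[
h=h_\theta,\qquad\zeta=1-\frac1\theta\int_0^\theta h_t\,dt .
\]
Monotonicity gives (a), the bound $1-\zeta\le h$, and $0\le\zeta(\sigma)-\zeta(\sigma-v)\le1$. The backward equation $\partial_th_t(\sigma)=\sum_{v\in\sigma}\bar p_v(h_t(\sigma-v)-h_t(\sigma))$ gives
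\[
\sum_{v\in\sigma}\bar p_v\big(\zeta(\sigma)-\zeta(\sigma-v)\big)=\frac{h_\theta(\sigma)-h_0(\sigma)}\theta .
\]
This proves (b). It remains to prove (c).

\medskip\noindent\textbf{Exceptional configurations.} The \emph{weight} of a vertex set is the sum of its $p_v$. Let $\mathcal B_j$ be the set of $\sigma$ for which some $v\in V$ satisfies both of the following: $|\sigma\cap\N_v\cap A_j|\le\ell$, and the unblocked vertices of $\N_v\cap A_j$ have weight at least $4\ell$.

The configuration outside $A_j$ determines which vertices of $A_j$ are unblocked. Given it, these vertices are occupied independently, each $w$ with probability $p_w$. A Chernoff bound and a union bound give
\[
E_{A_j}\one_{\mathcal B_j}\le n\,e^{\ell-4\ell(1-1/e)}\le ne^{-\ell}.
\]
Writing $f=(f-E_{A_j}f)+E_{A_j}f$, we deduce
\begin{equation}\label{eq:bad}
\E[f^2\one_{\mathcal B_j}]\le2D_{A_j}(f)+2ne^{-\ell}\|f\|^2 .
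\end{equation}

\medskip\noindent\textbf{A sweep that imitates the deletions.} Mark each vertex independently with probability $(1-e^{-\theta\bar p_v})/\bar p_v\le\theta$. Give it an independent coin showing $1$ with probability $p_v$. Let $X_0\sim\pi$. For $j=1,\dots,k$, obtain $X_j$ from $X_{j-1}$ by setting each marked unblocked vertex of $A_j$ to the value of its coin. Each $X_j$ has law $\pi$.

A vertex of $X_0$ is missing from $X_k$ exactly when it is marked and its coin shows $0$. So, given $X_0$, the set $X_*=X_0\cap X_k$ has the law of the deletion process at time $\theta$. Let $\mathcal F$ be the event that $X_{j-1}\in\mathcal B_j$ or $X_k\in\mathcal B_j$ for some $j$. We claim that
\begin{equation}\label{eq:hF}
h(X_0)\le2\Pr(\mathcal F\mid X_0)+ne^{-\ell}.
\end{equation}

Given $X_0$, except with probability $n\theta^\ell\le ne^{-\ell}$, every vertex that is free in $X_*$ has at most $\ell$ neighbors in $X_0$. Condition on $X_0$ and on the marks and coins of its vertices. Suppose that this property holds and that $W(X_*)>8k\ell$. It suffices to show that $\mathcal F$ then has conditional probability at least $1/2$.

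Choose $v$ free in $X_*$ whose set $U$ of free neighbors has weight greater than $8k\ell$. Call $w\in U\cup\{v\}$ \emph{lost} if it has a neighbor in $X_k$. Such a neighbor is not in $X_*$, so it lies outside $X_0$ and was added at some step $j$. Before that step, $w$ has at most $\ell$ occupied neighbors in $A_j$, because $A_j$ has not been updated. If $X_{j-1}\notin\mathcal B_j$, the unblocked neighbors of $w$ in $A_j$ therefore have weight less than $4\ell$. In that case, given the past, one of them is added with probability at most $4\ell\theta$. Hence
\[
\Pr(w\text{ is lost and }\mathcal F\text{ fails})\le4k\ell\theta=1/8 .
\]
Suppose that $v$ is not lost and that less than half the weight of $U$ is lost. Then in $X_k$ the vertex $v$ has no occupied neighbor, and its unblocked neighbors have weight at least $4k\ell$. So $X_k\in\mathcal B_j$ for some $j$, and $\mathcal F$ holds. By Markov's inequality, $\mathcal F$ thus fails with probability at most $1/8+1/4$. This proves (\ref{eq:hF}).

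\medskip\noindent\textbf{The cost of the sweep.} Pointwise,
\[
f(X_0)^2\one_{\mathcal F}\le2\max_j\big(f(X_j)-f(X_0)\big)^2+2\sum_j\Big[(f^2\one_{\mathcal B_j})(X_{j-1})+(f^2\one_{\mathcal B_j})(X_k)\Big].
\]
The expectation of the sum is controlled by (\ref{eq:bad}). For the maximum we use the forward and backward martingale decomposition of Lyons and Zheng \cite{LZ}. Condition on the marks only. Let $A_j'$ be the marked part of $A_j$, and let $g_j=f-E_{A_j'}f$. Then $\|g_j\|^2\le D_{A_j}(f)$ and
\[
f(X_j)-f(X_{j-1})=g_j(X_j)-g_j(X_{j-1}).
\]
The terms $g_j(X_j)$ are martingale differences. The kernels $E_{A_j'}$ are reversible, so the terms $g_j(X_{j-1})$ are martingale differences in reversed time. Doob's inequality, applied in both directions, gives
\[
\E\max_j\big(f(X_j)-f(X_0)\big)^2\le C\sum_jD_{A_j}(f).
\]
Multiply (\ref{eq:hF}) by $f(X_0)^2$ and take expectations. Since $k\le n$, these bounds give (c). \qed

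\end{document}
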